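\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}_{\mathcal{R}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\xs}{\tilde x^*}

\begin{document}
\title{A Short Convergence Analysis of \textit{Prox-DBRO-VR} via One Scalar Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\textit{Prox-DBRO-VR} is a variance-reduced proximal method for composite optimization over a network that contains Byzantine agents. Hu et al. showed that its \textit{SAGA} and \textit{LSVRG} versions approach an error ball around the optimal solution, linearly with a constant step-size and sub-linearly with a decaying one. This paper gives a short, self-contained proof of both results. The proof follows the larger of two mean-square distances to the solution: that of the iterates and, with a fixed weight, that of the stored points. This maximum starts at the initial error and obeys one scalar recursion for every admissible step-size sequence. The network enters only through the triangle inequality along a path. No Bregman divergence, co-coercivity inequality, edge multiplier, or step-dependent Lyapunov function is used. The published step-size ranges and constants are recovered, the linear factor improves from $1-\gamma\alpha/4$ to $1-\mu\alpha$ with $\mu>\gamma$, and the component functions may be nonconvex. Four details of the published statements need clarification or correction, and a counterexample is given for each.
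\end{abstract}

\section{Introduction}
\subsection{Literature Review}
In decentralized optimization, an agent that averages the states of its neighbors can be moved anywhere by a single false message. Ben-Ameur et al. \cite{BBJ} limit this influence by replacing the consensus constraint with a norm penalty, whose subgradients are bounded. \textit{RSA} \cite{RSA} applies the idea to stochastic learning with a server, and Peng et al. \cite{PLL} apply it to general networks. The gradient noise in these methods can be removed by variance-reduced (VR) estimators such as \textit{SAGA} \cite{SAGA} and \textit{LSVRG} \cite{LSVRG}. \textit{BRAVO} \cite{BRAVO} does so for smooth objectives, equal sample sizes and the $1$-norm penalty, with two Lyapunov functions for the two estimators. \textit{Prox-DBRO-VR}, due to Hu et al. \cite{Hu}, admits a nonsmooth term, unequal sample sizes and a general norm. A later work \cite{SEGA} replaces data sampling with gradient sketching.

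Several analyses of VR methods without adversaries are relevant here. Hofmann et al. \cite{Hof} treat the two estimators as one scheme with a randomly refreshed memory. Gorbunov et al. \cite{GHR} give a general theory based on Bregman divergences, which is the model for \cite{Hu}. For monotone operators, \cite{BB,ZHY} work with Lipschitz continuity and strong monotonicity alone. The unified analyses \cite{Hof,GHR,ZHY} contract a sum of the iterate error and a memory error. The gradient-tracking literature \cite{XKK,Push} instead bounds a nonnegative linear system by means of a positive vector, that is, in a weighted maximum norm. Recently, Zhu et al. \cite{ZHM} obtained a short high-probability analysis of centralized \textit{SAGA} by bounding the age of the stored gradients.

\subsection{Motivations}
To our knowledge, the only proof of the theorems of \cite{Hu} is the original one, which takes six appendices and more than sixty numbered displays. It constructs edge multipliers with a pseudo-inverse, derives a Bregman recursion for each estimator, and converts between gradients, function values and distances. It then tunes a Lyapunov function once for each step-size rule. The usual reward for Bregman divergences is a step-size of order $1/L$. The step-sizes in \cite{Hu}, however, are at most $\mu/(32L^2)$, and in this range distances alone suffice.

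\subsection{Contributions}
\begin{enumerate}
\item The linear and sub-linear convergence theorems of \cite{Hu} are derived, for both estimators, from one scalar recursion (Lemma~\ref{L2}). Its proof has a single weight, and the step-size bound is exactly the identity that this weight must satisfy.
\item The role of the penalty is reduced to one inequality (Lemma~\ref{L1}), which also yields the resilient consensus condition. No result of \cite{Hu} and no convergence theorem for VR methods is assumed.
\item The shorter argument gives a faster linear rate and an initial term with no memory error. It also covers nonconvex components, which the assumptions of \cite{Hu} permit but its proof does not treat.
\end{enumerate}
The individual tools are known. The path estimate appears in \cite{LZH}, the treatment of the penalty subgradients follows \cite{RSA,PLL,BRAVO,Hu}, the Lipschitz bounds on the estimator and its memory are of the type in \cite{BB,ZHY,BRAVO}, and weighted maxima are used in \cite{XKK,Push}. Our contribution is to combine them so that the rest of the original analysis becomes unnecessary.

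\subsection{Organization}
Sections~\ref{S2} and~\ref{S3} describe the problem and the algorithms. Section~\ref{S4} states the results, Section~\ref{S5} gives the counterexamples, and Section~\ref{S6} concludes. The Appendix contains all proofs.

\section{Preliminaries}\label{S2}
\subsection{Basic Notation}
We write $\|\cdot\|$ for the Euclidean norm. Fix $a\ge1$, and let $b\in[1,\infty]$ satisfy $1/a+1/b=1$. For a closed, proper, convex function $G$, let $\prox_{\alpha,G}\{x\}$ minimize $G(y)+\|y-x\|^2/(2\alpha)$ over $y$. Besides first-order optimality conditions, we use two textbook facts \cite{Beck}.
\begin{itemize}
\item[(F1)] The map $\prox_{\alpha,G}$ is $1$-Lipschitz, and it sends $x+\alpha v$ to $x$ whenever $v\in\partial G(x)$.
\item[(F2)] A subgradient $\sigma$ of $\|\cdot\|_a$ at $y$ satisfies $\langle\sigma,y\rangle=\|y\|_a$ and $\|\sigma\|_\infty\le\|\sigma\|_b\le1$.
\end{itemize}

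\subsection{Problem Statement}
An undirected network has reliable agents $\cR$, with $|\cR|\ge2$, and Byzantine agents $\cB$. Agent $i$ has reliable neighbors $\cR_i$ and Byzantine neighbors $\cB_i$. The set $\cE$ lists each edge between reliable agents once. The goal is to find
\begin{equation}\label{prob}
\xs:=\arg\min_{\tilde x\in\RR^n}\sum_{i\in\cR}\big(f_i(\tilde x)+g(\tilde x)\big),
\quad f_i:=\frac1{q_i}\sum_{l=1}^{q_i}f_i^l .
\end{equation}

\begin{assumption}[Convexity and smoothness]\label{A1}
Each $f_i$ is $\mu$-strongly convex, each $\nabla f_i^l$ is $L_i^l$-Lipschitz, and $g$ is closed, proper and convex.
\end{assumption}

\begin{assumption}[Network connectivity]\label{A2}
The graph $(\cR,\cE)$ is connected.
\end{assumption}

Let $L$ be any constant with
\begin{equation}\label{rms}
\frac1{q_i}\sum_{l=1}^{q_i}(L_i^l)^2\le L^2,\qquad i\in\cR .
\end{equation}
Put $\kappa_f:=L/\mu\ge1$ and $\kappa_q:=q_{\max}/q_{\min}$, where $q_{\max}$ and $q_{\min}$ are the largest and smallest $q_i$.

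\begin{remark}\label{RL}
The proof in \cite[Appendix B]{Hu} takes every component to be $L$-smooth, which implies \eqref{rms}. The text of \cite{Hu} defines $L$ through the arithmetic means of the $L_i^l$. With that definition the linear bound is false (Example~\ref{X1}).
\end{remark}

\subsection{Resilient Consensus Problem Setup}
For a stacked vector $x=(x_i)_{i\in\cR}$, let $F(x):=\sum_if_i(x_i)$ and $G(x):=\sum_ig(x_i)$. Given $\phi>0$, the penalized problem is
\begin{equation}\label{pen}
\min_x\ F(x)+G(x)+\phi T(x),
\end{equation}
where $T(x):=\sum_{(i,j)\in\cE}\|x_i-x_j\|_a$. Throughout, $x^*:=1_{|\cR|}\otimes\xs$, so that $T(x-x^*)=T(x)$.

\section{Algorithm Description}\label{S3}
\subsection{A General Algorithmic Framework}
We recall the method of \cite{Hu}. It starts from a given $x_0$ and uses deterministic step-sizes $\alpha_k$. At iteration $k$, agent $i\in\cR$ receives $v_{ij,k}$ from each neighbor $j$. This vector equals $x_{j,k}$ if $j$ is reliable and is arbitrary otherwise. The agent takes a subgradient $\sigma_{ij,k}$ of $\|\cdot\|_a$ at $x_{i,k}-v_{ij,k}$. For the analysis we split these terms into
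\[
h_{i,k}:=\phi\sum_{j\in\cR_i}\sigma_{ij,k},\qquad
\delta_{i,k}:=\phi\sum_{j\in\cB_i}\sigma_{ij,k}.
\]
With local gradient estimates $r_{i,k}$, the stacked update is
\begin{equation}\label{alg}
x_{k+1}=\prox_{\alpha_k,G}\{x_k-\alpha_k(r_k+h_k+\delta_k)\}.
\end{equation}
On reliable edges the subgradients satisfy $\sigma_{ji,k}=-\sigma_{ij,k}$, as they do for the sign function with $\mathrm{sign}(0)=0$.

\begin{remark}
The last convention is implicit in \cite{Hu}, where $h_k$ is used as a subgradient of the penalty. It cannot be dropped (Example~\ref{X2}).
\end{remark}

\subsection{\textit{Prox-DBRO-SAGA} and \textit{Prox-DBRO-LSVRG}}
As in \cite{Hof}, we describe both estimators by stored points $u_{i,k}^l$, with $u_{i,0}^l=x_{i,0}$. Agent $i$ draws $s$ uniformly from $\{1,\dots,q_i\}$ and sets
\begin{equation}\label{est}
r_{i,k}=\nabla f_i^s(x_{i,k})-\nabla f_i^s(u_{i,k}^s)
+\frac1{q_i}\sum_{l=1}^{q_i}\nabla f_i^l(u_{i,k}^l).
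\end{equation}
\textit{SAGA} then overwrites the $s$-th stored point with $x_{i,k}$; in this case put $p_i:=1/q_i$. \textit{LSVRG} overwrites all stored points together with probability $p_i$, chosen in $[1/q_{\max},1/q_{\min}]$ as in \cite{Hu}. In either case, each stored point is overwritten with probability $p_i$.

The draws of iteration $k$ are independent of one another and of the preceding history, and $\EE_k$ denotes expectation given that history. Byzantine messages may depend on the history and on the current draws. By (F2), each $x_k$ is a bounded random vector, so all expectations below are finite.

\section{Convergence Analysis}\label{S4}
Assumptions~\ref{A1}--\ref{A2} are in force throughout this section. We keep the constants of \cite{Hu}:
\begin{gather*}
\gamma:=\frac{\mu L}{\mu+L},\qquad
P_1:=4n\phi^2\sum_{i\in\cR}\big(2|\cR_i|^2+|\cB_i|^2\big),\\
P_2:=\frac{n\phi^2}{\gamma}\sum_{i\in\cR}|\cB_i|^2,\qquad
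E:=\frac{4P_2}{\gamma}.
\end{gather*}
Our conditions on the penalty and the step-sizes are
\begin{gather}
\phi\ge\sum_{i\in\cR}\|\nabla f_i(\xs)+g'\|_b
\quad\text{for some }g'\in\RR^n,\label{phi}\\
0<\alpha_k\le\bar\alpha:=\frac1{(32\kappa_q\kappa_f^2+q_{\max})\mu}.\label{step}
\end{gather}

\subsection{Auxiliary Results}
\begin{lemma}[Penalty domination]\label{L1}
Under \eqref{phi}, there is $\psi\in\nabla F(x^*)+\partial G(x^*)$ such that
\begin{equation}\label{dom}
|\langle\psi,y\rangle|\le\phi T(y)\quad\text{for all }y\in\RR^{|\cR|n}.
\end{equation}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{PL1}.\end{IEEEproof}

\begin{lemma}[Scalar recursion]\label{L2}
Under \eqref{phi} and \eqref{step}, for either estimator, there are numbers $M_k\ge\EE\|x_k-x^*\|^2$ with $M_0=\|x_0-x^*\|^2$ and
\begin{equation}\label{rec}
M_{k+1}\le(1-\mu\alpha_k)M_k+P_1\alpha_k^2+2P_2\alpha_k .
\end{equation}
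\end{lemma}
\begin{IEEEproof}See Appendix~\ref{PL2}.\end{IEEEproof}

\subsection{Main Results}
The theorems are numbered as in \cite{Hu}. Let $\Pi$ be the oriented incidence matrix of $(\cR,\cE)$, with smallest nonzero singular value $\lambda_{\min}(\Pi)$.

\begin{theorem}[Resilient consensus condition]\label{T1}
Under \eqref{phi}, $x^*$ is the unique solution of \eqref{pen}. Condition \eqref{phi} holds in particular if, for some $g'\in\partial g(\xs)$,
\begin{equation}\label{phimin}
\phi\ge\frac{|\cR|^{3/2}\sqrt{|\cE|}}{\lambda_{\min}(\Pi)}
\max_{i\in\cR}\|\nabla f_i(\xs)+g'\|_b .
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{PT1}.\end{IEEEproof}

\begin{remark}
In \cite{Hu}, the threshold \eqref{phimin} is written with $\|\cdot\|_\infty$ for every $a$. For $a=1$ this is the same condition. For $a>1$ it need not make the penalty exact (Example~\ref{X3}).

No valid case is lost, because Theorems~\ref{T2}--\ref{T3} hold for \emph{every} $\phi$ for which $x^*$ solves \eqref{pen}. Indeed, optimality then gives $\psi\in\nabla F(x^*)+\partial G(x^*)$ with $-\psi\in\phi\,\partial T(x^*)$. The subgradient inequality at $x^*\pm y$ is \eqref{dom}, and the proofs use \eqref{phi} only through Lemma~\ref{L1}.
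\end{remark}

\begin{theorem}[Linear convergence]\label{T2}
Let \eqref{phi} hold and let $\alpha_k\equiv\alpha\in(0,\bar\alpha]$. For either estimator, every $U_0\ge\|x_0-x^*\|^2$ and every $k\ge0$,
\begin{multline}\label{lin}
\EE\|x_k-x^*\|^2\le\Big(1-\frac{\gamma\alpha}4\Big)^kU_0\\
+4\Big(\frac{P_1}{\gamma}\alpha+E\Big)\Big(1-\Big(1-\frac{\gamma\alpha}4\Big)^k\Big).
\end{multline}
Moreover,
\begin{equation}\label{lin2}
\EE\|x_k-x^*\|^2\le(1-\mu\alpha)^k\|x_0-x^*\|^2+\frac{P_1\alpha+2P_2}{\mu}.
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{PT2}.\end{IEEEproof}

For the decaying step-size, take $\theta>4/\gamma$ and $\xi\ge\theta/\bar\alpha$, and define
\begin{multline*}
\Xi:=\max\Big\{\frac{\theta^2P_1}{\gamma\theta-1},\
\Big(\xi-\frac{\gamma\theta}4\Big)\|x_0-x^*\|^2\\
+\frac{\theta^2P_1}{\xi}+\theta P_2-\xi E\Big\}.
\end{multline*}

\begin{theorem}[Sub-linear convergence]\label{T3}
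Let \eqref{phi} hold and let $\alpha_k=\theta/(k+\xi)$. For either estimator and every $k\ge1$,
\begin{equation}\label{sub}
\EE\|x_k-x^*\|^2\le\frac{\Xi}{k+\xi}+E .
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{PT3}.\end{IEEEproof}

\begin{remark}
The parameters in \cite{Hu} are
\begin{align*}
\alpha&\le1/\big(\kappa_q(32(1+\kappa_f)^2+q_{\min})\mu\big),\\
\xi&=\kappa_q(64(1+\kappa_f)^2+q_{\min})\mu\theta,\\
U_0&=\|x_0-x^*\|^2+\gamma\alpha t_0/(\kappa_qL),
\end{align*}
where $t_0=F(x_0)-F(x^*)-\langle\nabla F(x^*),x_0-x^*\rangle\ge0$. Since $\kappa_qq_{\min}=q_{\max}$, all three choices are covered. Hence \eqref{lin} and \eqref{sub} are the published bounds with the published constants, for any number of Byzantine agents. The statement in \cite{Hu} also includes $k=0$ in \eqref{sub}, where it can fail (Example~\ref{X4}). Replacing $\Xi$ by $\max\{\Xi,\xi(\|x_0-x^*\|^2-E)\}$ restores that case.
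\end{remark}

\begin{remark}
The number $M_k$ is $\max\{e_k,\omega m_k\}$, where $e_k$ is the iterate error, $m_k$ is the memory error and $\omega\le1$ is fixed. Since $m_0=e_0$, a sum $e_k+cm_k$ would start at $(1+c)e_0$, and the excess would be carried into both rates. The maximum starts at $e_0$. Its two entries can also be checked separately, and the step-sizes need not be monotone.
\end{remark}

\section{Counterexamples}\label{S5}
These examples justify the four departures from the wording of \cite{Hu}. The proofs do not use them. Each has two adjacent reliable agents, $\cB=\emptyset$, $g=0$ and $\xs=0$. Thus $E=0$ and $\lambda_{\min}(\Pi)=\sqrt2$.

\begin{example}[Averaged smoothness]\label{X1}
Let $n=2$, $\phi=1$ and $q_i=q=32\cdot101^2$. Let $f_i^1(y,z)=q(y^2+z^2/100)/2$, and let the other components vanish. The arithmetic mean gives $L=1$, while $\mu=1/100$, so \cite{Hu} permits $\alpha=50/q$. Start both agents at $(c,0)$. With probability at least $(1-1/q)^{4q}\ge1/256$, neither agent draws the first component or overwrites its stored point during the first $q$ iterations. On this event $h_k=0$ and $r_k=x_0$ for $k<q$, so $x_q=-49x_0$. Hence $\EE\|x_q\|^2\ge9\|x_0\|^2$. The published bound is at most $2\|x_0\|^2+4P_1\alpha/\gamma$, which is smaller for large $c$.
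\end{example}

\begin{example}[Inconsistent ties]\label{X2}
Let $n=q_i=\phi=1$ and $f_i(y)=y^2/2$. If both agents choose the subgradient $1$ at $0$, then $(-1,-1)$ is a fixed point of \eqref{alg} for every step-size. This contradicts \eqref{sub}, and also \eqref{lin} for small $\alpha$.
\end{example}

\begin{example}[The dual norm]\label{X3}
Let $a=2$, $n=16$, $q_i=1$, $f_1(y)=\|y-1_n\|^2/2$ and $f_2(y)=\|y+1_n\|^2/2$. With $\|\cdot\|_\infty$ in \eqref{phimin}, the value $\phi=2$ is allowed. Then $(1_n/2,-1_n/2)\ne x^*$ solves \eqref{pen} and is a fixed point of \eqref{alg}, so all three theorems fail.
\end{example}

\begin{example}[The initial index]\label{X4}
Fix any instance of the above form and let $\|x_0\|$ be large. At $k=0$, the right side of \eqref{sub} equals $(1-\gamma\alpha_0/4)\|x_0\|^2+P_1\alpha_0^2<\|x_0\|^2$.
\end{example}

\section{Conclusion}\label{S6}
Both convergence rates of \textit{Prox-DBRO-VR} follow from a path inequality and a recursion for the larger of two mean-square distances. Apart from the form \eqref{est}, the argument uses only the probability with which a stored point is overwritten, so it applies to other refresh rules with the same probabilities. Like the original theorems, it does not reach step-sizes of order $1/L$.

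\appendices
\section{Proof of Lemma~\ref{L1}}\label{PL1}
Let $c_i:=\nabla f_i(\xs)+g'$ and $\psi_i:=c_i-\bar c$, where $\bar c$ and $\bar y$ denote averages over $\cR$. By optimality in \eqref{prob},
\[
\psi_i-\nabla f_i(\xs)=-\frac1{|\cR|}\sum_{j\in\cR}\nabla f_j(\xs)\in\partial g(\xs).
\]
The triangle inequality along a path from $i$ to $j$ gives $\|y_i-y_j\|_a\le T(y)$, and averaging over $j$ gives $\|y_i-\bar y\|_a\le T(y)$. By H\"older's inequality and \eqref{phi},
\[
|\langle\psi,y\rangle|=\Big|\sum_{i\in\cR}\langle c_i,y_i-\bar y\rangle\Big|\le\phi T(y).
\]

\section{Proof of Lemma~\ref{L2}}\label{PL2}
Write $d_k:=x_k-x^*$ and $e_k:=\EE\|d_k\|^2$.

\textbf{Part I: The stored points.} The number $m_{i,k}:=\EE\|u_{i,k}^l-\xs\|^2$ starts at $\|d_{i,0}\|^2$ and obeys $m_{i,k+1}=(1-p_i)m_{i,k}+p_i\EE\|d_{i,k}\|^2$. In particular, it does not depend on $l$. The sum $m_k:=\sum_im_{i,k}$ satisfies $m_0=e_0$ and
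\begin{equation}\label{mem}
m_{k+1}\le\Big(1-\frac1{q_{\max}}\Big)m_k+\frac{e_k}{q_{\min}}.
\end{equation}
By \eqref{est}, $\EE_kr_k=\nabla F(x_k)$ and $r_{i,k}-\nabla f_i(\xs)=X-(Y-\EE_kY)$, where
\[
X:=\nabla f_i^s(x_{i,k})-\nabla f_i^s(\xs),\quad
Y:=\nabla f_i^s(u_{i,k}^s)-\nabla f_i^s(\xs).
\]
By \eqref{rms}, $\EE\|X\|^2\le L^2\EE\|d_{i,k}\|^2$ and $\EE\|Y\|^2\le L^2m_{i,k}$. Centering does not increase a second moment, so
\begin{equation}\label{var}
\EE\|r_k-\nabla F(x^*)\|^2\le2L^2(e_k+m_k).
\end{equation}

\textbf{Part II: The iterates.} Take $\psi$ from Lemma~\ref{L1}. Since $\psi-\nabla F(x^*)\in\partial G(x^*)$, (F1) gives $\|d_{k+1}\|\le\|d_k-\alpha_k\Delta_k\|$ with
\[
\Delta_k:=\big(r_k-\nabla F(x^*)\big)+(h_k+\psi)+\delta_k .
\]
The entries of $h_{i,k}$ and $\psi_i$ are at most $\phi|\cR_i|$ in absolute value, by (F2) and by \eqref{dom} with $y$ a coordinate vector, respectively. Those of $\delta_{i,k}$ are at most $\phi|\cB_i|$. The inequality $\|u+v+w\|^2\le4\|u\|^2+2\|v\|^2+4\|w\|^2$ and \eqref{var} therefore give
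\[
\EE\|\Delta_k\|^2\le8L^2(e_k+m_k)+P_1 .
\]
The three parts of the cross term satisfy
\begin{align*}
\EE\langle d_k,r_k-\nabla F(x^*)\rangle&\ge\mu e_k,\\
\langle d_k,h_k+\psi\rangle&=\phi T(d_k)+\langle d_k,\psi\rangle\ge0,\\
\langle d_k,\delta_k\rangle&\ge-\tfrac\mu4\|d_k\|^2-P_2 .
\end{align*}
The first line is unbiasedness and strong convexity. The second pairs the two ends of each edge and uses (F2) and \eqref{dom}. The third is Young's inequality with $\|\delta_k\|^2\le\gamma P_2\le\mu P_2$. Expanding $\|d_k-\alpha_k\Delta_k\|^2$ yields
\begin{multline}\label{one}
e_{k+1}\le\big(1-\tfrac32\mu\alpha_k\big)e_k+8L^2\alpha_k^2(e_k+m_k)\\
+P_1\alpha_k^2+2P_2\alpha_k .
\end{multline}

\textbf{Part III: The maximum.} Put $\omega:=32L^2\bar\alpha/\mu$ and $M_k:=\max\{e_k,\omega m_k\}$. The definition of $\bar\alpha$ says that
\[
\kappa_q\omega+q_{\max}\mu\bar\alpha=1 .
\]
Hence $\omega\le1$ and $M_0=e_0$, and \eqref{mem} gives
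\[
\omega m_{k+1}\le\Big(1-\frac{1-\kappa_q\omega}{q_{\max}}\Big)M_k\le(1-\mu\alpha_k)M_k .
\]
Also $8L^2\alpha_k\le\mu\omega/4$, so the second term of \eqref{one} is at most $\mu\alpha_kM_k/2$. As $\mu\alpha_k\le1/33$, the first is at most $(1-\frac32\mu\alpha_k)M_k$. Both $e_{k+1}$ and $\omega m_{k+1}$ are thus bounded by the right side of \eqref{rec}.

\section{Proof of Theorem~\ref{T1}}\label{PT1}
By strong convexity and Lemma~\ref{L1}, the objective of \eqref{pen} at $x^*+y$ exceeds its value at $x^*$ by at least $\langle\psi,y\rangle+\phi T(y)+\frac\mu2\|y\|^2\ge\frac\mu2\|y\|^2$. Next, $\lambda_{\min}(\Pi)$ is at most the Frobenius norm of $\Pi$, which is $\sqrt{2|\cE|}\le\sqrt{|\cR||\cE|}$. The factor before the maximum in \eqref{phimin} is therefore at least $|\cR|$, and \eqref{phi} follows.

\section{Proof of Theorem~\ref{T2}}\label{PT2}
Since $M_k\ge0$, \eqref{rec} remains true with any $\eta\in(0,\mu]$ in place of $\mu$. Summing the geometric series gives
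\[
M_k\le(1-\eta\alpha)^kM_0+\frac{P_1\alpha+2P_2}{\eta}\big(1-(1-\eta\alpha)^k\big).
\]
For $\eta=\gamma/4$ the fraction is $4P_1\alpha/\gamma+2E$, which proves \eqref{lin}. The choice $\eta=\mu$ proves \eqref{lin2}.

\section{Proof of Theorem~\ref{T3}}\label{PT3}
Let $W_k:=M_k-E$. As $\gamma\le\mu$ and $2P_2\le\gamma E$, \eqref{rec} gives
\[
W_{k+1}\le(1-\gamma\alpha_k)W_k+P_1\alpha_k^2 .
\]
We apply the usual induction for such recursions (see, e.g., \cite{NJLS}). If $W_k\le\Xi/t$ with $t=k+\xi$, then $\theta^2P_1\le(\gamma\theta-1)\Xi$ yields
\[
W_{k+1}\le\frac{(t-\gamma\theta)\Xi+(\gamma\theta-1)\Xi}{t^2}\le\frac{\Xi}{t+1}.
\]
It remains to start the induction at $k=1$. Put $\epsilon:=\gamma\alpha_0\in(4/\xi,1/2]$, $Z:=\Xi/\xi$ and $Q:=P_1\alpha_0^2$. The two entries in the definition of $\Xi$ give
\[
Q\le\epsilon Z\le Z/2,\qquad(1-\epsilon/4)W_0\le Z-Q .
\]
Since $0\le1-\epsilon\le(1-\epsilon/2)(1-\epsilon/4)$ and $Z-Q\ge Z/2\ge0$,
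\[
W_1\le\Big(1-\frac\epsilon2\Big)(Z-Q)+Q\le\Big(1-\frac\epsilon4\Big)Z\le\frac{\Xi}{\xi+1}.
\]
This proves \eqref{sub}.

\end{document}
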